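\documentclass[10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\qn}{q_{Z^n}}
\newcommand{\TV}[1]{\lVert #1 \rVert_{\mathrm{TV}}}
\newcommand{\KL}[2]{D(#1 \Vert #2)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{MAC Resolvability: A Short Proof By Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frey, Bjelakovi\'c and Sta\'nczak proved that on a memoryless
multiple-access channel (MAC) with finite alphabets, i.i.d.\ random
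codebooks with rates above the mutual information thresholds
approximate the target output exponentially well, except with doubly
exponentially small probability. We derive this theorem from the
inequalities of Jensen, Markov and Pinsker, without typical sets or a
concentration theorem, and obtain it for Kullback-Leibler divergence
as well. A separate short argument, which does use McDiarmid's
inequality, recovers their second-order theorem with a smaller failure
probability.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Two transmitters each pick a word at random from their own codebook
and send it over a common channel. Resolvability asks how large the
codebooks must be for the output to look as if the inputs had been
i.i.d. In secrecy applications, this must hold for the codebooks
attached to each of exponentially many messages. It is therefore
useful to know that a random pair of codebooks fails only with doubly
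exponentially small probability. This is the main theorem of Frey,
Bjelakovi\'c and Sta\'nczak~\cite[Theorem~4]{FBS}.

In this paper, we trace the double exponential to a simple fact. If the
rates have any room to spare, a pair of random codebooks contains
exponentially many independent smaller pairs, each still large enough
to approximate the output. By convexity, the whole pair is at least as
good as these smaller pairs are on average.

\subsection{Literature}
The approximation problem goes back to Wyner~\cite{Wyner} and to Han
and Verd\'u~\cite{HanVerdu}. Steinberg~\cite{Steinberg} studied it for
the MAC, and Yassaee and Aref~\cite{YassaeeAref} applied it to the
multiple-access wiretap channel. We know of two earlier routes to
doubly exponential bounds.

The first truncates the likelihood ratio to a typical set and applies
a Chernoff bound for each output sequence. Cuff~\cite{Cuff} and
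Goldfeld, Cuff and Permuter~\cite{GCP} take this route for one
transmitter, and Wiese and Boche~\cite{WieseBoche} for two. The proof
in~\cite{FBS} is of this kind. It uses two typical sets, Janson's
inequality for the atypical parts, two nested Chernoff bounds for the
typical part, and a union bound over input and output sequences. It
treats a corner of the rate region, and the remaining rates are reached
by time sharing~\cite[Theorem~2]{FBSregion}.

The second and shorter route is due to Liu, Cuff and
Verd\'u~\cite[Theorem~31]{LCV}; see also Yagli and
Cuff~\cite[Lemma~1]{YagliCuff}. One bounds the expected variational
distance and then invokes McDiarmid's inequality. These papers treat
one transmitter, but the method carries over to two.

Our two ingredients have their own history. Lemma~\ref{lem:moment} is a
two-transmitter form of a bound of Hayashi and
Matsumoto~\cite[Theorem~14]{HayashiMatsumoto}, proved by the same
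method; see also Yu and Tan~\cite[Lemma~1]{YuTan}, and Hayashi and
Chen~\cite{HayashiChen} for related bounds with several transmitters.
Lemma~\ref{lem:split} borrows the averaging over permutations that
Hoeffding used for $U$-statistics~\cite[Section~5]{Hoeffding}. Our
contribution is to apply this averaging to the divergence of
sub-codebooks, so that the first bound becomes a doubly exponential
tail estimate. We have not found this step in the literature.

\subsection{Overview and Outline}
Theorem~\ref{thm:first} contains~\cite[Theorem~4 and Corollary~1]{FBS}.
Its proof needs none of the truncations, union bounds or time sharing
of the first route. Compared with the second route, it keeps the short
calculation that bounds the mean and dispenses with McDiarmid's
inequality, together with the martingale argument and Hoeffding's lemma
behind it. Two applications of Jensen's inequality take their place.
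Since no bounded differences are needed, the argument controls the
Kullback-Leibler divergence directly.

For completeness, Theorem~\ref{thm:second} strengthens the second-order
result~\cite[Theorem~5]{FBS}, which concerns corner points with
positive variances. There we follow the second route and claim no new
method. Section~\ref{sec:prelim} fixes notation, and
Section~\ref{sec:main} contains the statements and proofs.

\section{Notation, Definitions and Prerequisites}
\label{sec:prelim}
Logarithms are natural. A \emph{channel} is a transition law
$q_{Z|X,Y}$ with finite input alphabets $\mathcal{X},\mathcal{Y}$ and
finite output alphabet $\mathcal{Z}$. Together with \emph{input
distributions} $q_X$ and $q_Y$, it determines random variables
$(X,Y,Z)\sim q_Xq_Yq_{Z|X,Y}$. We discard letters of probability zero,
so that $q_X$, $q_Y$ and $q_Z$ are positive. The \emph{information
densities} are
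\[
i(x;z):=\log\frac{q_{Z|X}(z|x)}{q_Z(z)},
\]
similarly $i(y;z)$ and $i(x,y;z)$, and $i(x;z|y):=i(x,y;z)-i(y;z)$.
Their means are the corresponding mutual informations.

Bold letters are sequences of length $n$. We write $q(\bz)$,
$q(\bz|\bx)$, $q(\bz|\bx,\by)$ and so on for the marginal and
conditional probabilities of $n$ independent copies of $(X,Y,Z)$. The
\emph{target distribution} $\qn$ has mass function $q(\bz)$.

\emph{Random codebooks of sizes $M_1,M_2$} are lists
$\cC_1=(\bX_1,\dots,\bX_{M_1})$ and $\cC_2=(\bY_1,\dots,\bY_{M_2})$ in
which all letters are independent, with law $q_X$ in $\cC_1$ and $q_Y$
in $\cC_2$. They induce the output distribution
\begin{equation}
\label{eq:p}
p(\bz):=\frac{1}{M_1M_2}\sum_{m_1=1}^{M_1}\sum_{m_2=1}^{M_2}
q(\bz|\bX_{m_1},\bY_{m_2}).
\end{equation}
The codebooks have \emph{rates} $R_1,R_2$ if each $M_k$ is $e^{nR_k}$
rounded, in either direction, to a positive integer. We will use
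$\lfloor u\rfloor\geq u/2$ for $u\geq1$. In particular,
$M_k\geq e^{nR_k}/2$.

For distributions $P,Q$ on a finite set with $Q$ positive, let
\begin{align*}
\TV{P-Q}&:=\sum\nolimits_a \max(P(a)-Q(a),0),\\
\KL{P}{Q}&:=\sum\nolimits_a P(a)\log\frac{P(a)}{Q(a)}.
\end{align*}
The divergence is convex in $P$ because $u\log u$ is convex. It
satisfies Pinsker's inequality
$\KL{P}{Q}\geq2\TV{P-Q}^2$~\cite{CsiszarKorner}. We abbreviate
\[
\Delta_{M_1,M_2}:=\KL{p}{\qn},
\]
which is a random variable through its dependence on the codebooks.

The next two results are used only for the second-order theorem. Let
$\cQ(u)$ be the probability that a standard normal variable exceeds
$u$.

\begin{theorem}[Berry-Esseen, see~\cite{vanBeek}]
\label{thm:be}
Let $S$ be a sum of $n$ i.i.d.\ variables with mean $0$, variance $V>0$
and absolute third moment $\rho<\infty$. For every real $u$,
\[
\bigl|\Prob(S>u\sqrt{nV})-\cQ(u)\bigr|\leq\frac{\rho}{V^{3/2}\sqrt n}.
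\]
\end{theorem}

\begin{theorem}[McDiarmid~\cite{McDiarmid}]
\label{thm:mcd}
Let $F$ be a function of finitely many independent variables that
changes by at most $b_j$ when only the $j$th variable is changed. For
every $t>0$,
\[
\Prob(F>\E F+t)\leq\exp\Bigl(-2t^2\Big/\sum\nolimits_j b_j^2\Bigr).
\]
\end{theorem}

\section{Main Results}
\label{sec:main}

\begin{theorem}
\label{thm:first}
Fix a channel with finite alphabets, input distributions $q_X,q_Y$ and
rates with
\begin{equation}
\label{eq:region}
\begin{gathered}
R_1>I(X;Z),\qquad R_2>I(Y;Z),\\
R_1+R_2>I(X,Y;Z).
\end{gathered}
\end{equation}
There are $\gamma_1,\gamma_2>0$ such that, for all sufficiently large
$n$, random codebooks of these rates satisfy
\begin{align}
\Prob\bigl(\TV{p-\qn}>e^{-\gamma_1n}\bigr)
&\leq\Prob\bigl(\KL{p}{\qn}>2e^{-2\gamma_1n}\bigr)\notag\\
&\leq\exp(-e^{\gamma_2n}).
\label{eq:first}
\end{align}
\end{theorem}

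The hypotheses of~\cite[Theorem~4 and Corollary~1]{FBS} are covered as
follows.

\begin{cor}
The conclusion of Theorem~\ref{thm:first} holds if $R_1>I(X;Z|Y)$ and
$R_2>I(Y;Z)$. It also holds throughout the interior of the closed
convex hull of this quadrant and the quadrant obtained by exchanging
the transmitters.
\end{cor}
\begin{proof}
Independence of the inputs gives $I(X;Z|Y)=I(X;Y,Z)\geq I(X;Z)$, and
the chain rule gives $I(X;Z|Y)+I(Y;Z)=I(X,Y;Z)$. So the first quadrant,
and by symmetry the second, lies in the set~\eqref{eq:region}. This set
is convex and is the interior of its closure.
\end{proof}

\begin{theorem}
\label{thm:second}
Fix a channel with finite alphabets and input distributions $q_X,q_Y$.
Let $I_k$, $V_k$ and $\rho_k$ be the mean, variance and absolute
central third moment of $i(X;Z|Y)$ for $k=1$ and of $i(Y;Z)$ for $k=2$,
and assume $V_1,V_2>0$. For $\varepsilon\in(0,1)$, $c>1$ and
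$d\in(0,c-1)$, put
\begin{align*}
R_k&:=I_k+\sqrt{\frac{V_k}{n}}\,\cQ^{-1}(\varepsilon)+c\,\frac{\log n}{n},\\
\mu_k&:=\cQ\Bigl(\cQ^{-1}(\varepsilon)+\frac{d\log n}{\sqrt{nV_k}}\Bigr)
+\frac{\rho_k}{V_k^{3/2}\sqrt n}.
\end{align*}
For all $n\geq1$ and $t>0$, random codebooks of rates $R_1,R_2$ satisfy
\begin{multline}
\label{eq:second}
\Prob\Bigl(\TV{p-\qn}>\mu_1+\mu_2+\frac{3}{\sqrt n}+t\Bigr)\\
\leq\exp\Bigl(-\frac{t^2}{2}e^{n\min(R_1,R_2)}\Bigr).
\end{multline}
\end{theorem}

The choice $t=(\mu_1+\mu_2)/\sqrt n\geq2\min(\mu_1,\mu_2)/\sqrt n$
gives the next statement.

\begin{cor}
\label{cor:second}
Under the assumptions of Theorem~\ref{thm:second}, and likewise with
the transmitters exchanged,
\begin{multline*}
\Prob\Bigl(\TV{p-\qn}>(\mu_1+\mu_2)\Bigl(1+\frac1{\sqrt n}\Bigr)
+\frac{3}{\sqrt n}\Bigr)\\
\leq\exp\Bigl(-\frac{2\min(\mu_1^2,\mu_2^2)}{n}e^{n\min(R_1,R_2)}\Bigr).
\end{multline*}
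\end{cor}

\begin{remark}
The bound in~\cite[Theorem~5 and Corollary~2]{FBS} is twice this one
plus $2\exp(n\log(|\mathcal{Y}||\mathcal{Z}|)-n^{c-d-1}/3)$. Positive
variances are implicit there, since $\mu_k$ is otherwise undefined.
\end{remark}

Theorem~\ref{thm:first} rests on two lemmas. The first reduces a high
exponential moment for large codebooks to a low one for smaller
codebooks. The second bounds the low moment.

\begin{lemma}[Splitting the codebooks]
\label{lem:split}
Let $s>0$, and let $K,L_1,L_2$ be positive integers with $KL_1\leq M_1$
and $KL_2\leq M_2$. Then
\[
\E\exp(sK\Delta_{M_1,M_2})\leq\bigl(\E\exp(s\Delta_{L_1,L_2})\bigr)^K.
\]
\end{lemma}
\begin{proof}
Shuffle the two codebooks by uniform permutations $\pi=(\pi_1,\pi_2)$,
independent of each other and of $\cC=(\cC_1,\cC_2)$. Cut the first
$KL_k$ words of the $k$th shuffled codebook into $K$ consecutive groups
of size $L_k$. Let $p_j$ be the output distribution induced by the
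$j$th group of the first codebook and the $j$th group of the second.

For fixed $\cC$, each index pair used by $p_j$ is uniform over all
$M_1M_2$ pairs, so $\E_\pi p_j=p$. Convexity of the divergence and then
of the exponential gives
\begin{align*}
\exp\bigl(sK\KL{p}{\qn}\bigr)
&\leq\exp\Bigl(s\,\E_\pi\sum_{j=1}^K\KL{p_j}{\qn}\Bigr)\\
&\leq\E_\pi\prod_{j=1}^K\exp\bigl(s\KL{p_j}{\qn}\bigr).
\end{align*}
For fixed $\pi$, the $p_j$ use disjoint sets of codeword indices, so
the $\KL{p_j}{\qn}$ are independent copies of $\Delta_{L_1,L_2}$.
Taking the expectation over $\cC$ proves the lemma.
\end{proof}

\begin{lemma}[Bound for a low moment]
\label{lem:moment}
Let $\varphi_1(s):=\E e^{s\,i(X;Z)}$, $\varphi_2(s):=\E e^{s\,i(Y;Z)}$
and $\varphi_3(s):=\E e^{s\,i(X,Y;Z)}$. For $0<s\leq1$ and positive
integers $L_1,L_2$, with $L_3:=L_1L_2$,
\[
\E\exp(s\Delta_{L_1,L_2})\leq1+\sum_{k=1}^3\frac{\varphi_k(s)^n}{L_k^s}.
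\]
\end{lemma}
\begin{proof}
Let $p$ be induced by random codebooks of sizes $L_1,L_2$, and put
$r(\bz):=p(\bz)/q(\bz)$. Then
\begin{align}
\E\exp(s\Delta_{L_1,L_2})
&\leq\E\sum_{\bz}p(\bz)\,r(\bz)^s\notag\\
&=\E\sum_{\bz}q(\bz|\bX_1,\bY_1)\,r(\bz)^s.
\label{eq:planted}
\end{align}
The inequality is Jensen's for the distribution $p$. For the equality,
expand the factor $p(\bz)$ as in~\eqref{eq:p}; by symmetry, all index
pairs contribute equally.

Let $\E'$ be the expectation given $\bX_1=\bx$ and $\bY_1=\by$. Sorting
the index pairs in $r(\bz)$ by whether neither index, only the first,
only the second, or both are equal to $1$, we get
\[
\E' r(\bz)\leq1+\frac{q(\bz|\bx)}{L_1q(\bz)}+\frac{q(\bz|\by)}{L_2q(\bz)}
+\frac{q(\bz|\bx,\by)}{L_3q(\bz)}.
\]
Since $u\mapsto u^s$ is increasing, concave and subadditive,
$\E'[r(\bz)^s]$ is at most the sum of the $s$th powers of these four
terms. The right side of~\eqref{eq:planted} is the average of
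$\E'[r(\bz)^s]$ under the product law $q(\bx,\by,\bz)$. Under this law,
the four powers have means $1$ and $\varphi_k(s)^n/L_k^s$, $k=1,2,3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Put $R_3:=R_1+R_2$. Each function $e^{-sR_k}\varphi_k(s)$ equals $1$ at
$s=0$ and has negative derivative there by~\eqref{eq:region}. So we can
fix $s\in(0,1]$ and $0<\beta\leq\min(R_1,R_2)$ with
\[
\varphi_k(s)\leq e^{sR_k-3\beta},\qquad k=1,2,3.
\]
Take $K:=\lfloor e^{n\beta}\rfloor$ and
$L_k:=\lfloor e^{nR_k}/K\rfloor\geq1$ for $k=1,2$, so that
$KL_k\leq\lfloor e^{nR_k}\rfloor\leq M_k$. With $L_3=L_1L_2$, we have
$L_k\geq e^{nR_k}/(2K)^2$ for $k=1,2,3$, and hence
\[
\varphi_k(s)^n/L_k^s\leq4K^2e^{-3n\beta}\leq4/K.
\]
Lemmas~\ref{lem:split} and~\ref{lem:moment} now give
\[
\E\exp(sK\Delta_{M_1,M_2})\leq(1+12/K)^K\leq e^{12}.
\]
By Markov's inequality and $2K\geq e^{n\beta}$,
\[
\Prob\bigl(\Delta_{M_1,M_2}>2e^{-n\beta/2}\bigr)
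\leq\exp\bigl(12-se^{n\beta/2}\bigr).
\]
For large $n$, this yields the second inequality in~\eqref{eq:first}
with $\gamma_1=\gamma_2=\beta/4$. The first follows from Pinsker's
inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
We bound the mean of $F:=\TV{p-\qn}$ by the standard truncation and
variance argument (cf.~\cite{Hayashi}) and then apply
Theorem~\ref{thm:mcd} as in~\cite{LCV}.

Put $a_k:=nR_k-(c-d)\log n$, so that $e^{a_k}/M_k\leq2/n$. Let $\cT$ be
the set of $(\bx,\by,\bz)$ with
\[
q(\bz|\bx,\by)\leq e^{a_1}q(\bz|\by)
\quad\text{and}\quad
q(\bz|\by)\leq e^{a_2}q(\bz).
\]
Under $q$, the $k$th condition fails when a sum of $n$ i.i.d.\
information densities with mean $I_k$ exceeds
$a_k=nI_k+\sqrt{nV_k}\,\cQ^{-1}(\varepsilon)+d\log n$. Thus
$q(\cT^c)\leq\mu_1+\mu_2$ by Theorem~\ref{thm:be}.

For fixed $\bz$, define
\[
g(\bx,\by):=\frac{q(\bz|\bx,\by)}{q(\bz)}\,1_{(\bx,\by,\bz)\in\cT},
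\]
and let $G(\bz)$ be the average of the $M_1M_2$ terms
$g(\bX_{m_1},\bY_{m_2})$. Each term has mean at most $1$. For all $\bx$
and $\by$,
\begin{gather*}
\E g(\bx,\bY_1)\leq e^{a_1},\qquad \E g(\bX_1,\by)\leq e^{a_2},\\
g(\bx,\by)\leq e^{a_1+a_2}.
\end{gather*}
The first bound follows from $g\leq e^{a_1}q(\bz|\by)/q(\bz)$. In the
second, the mean is at most $q(\bz|\by)/q(\bz)$ and vanishes if this
ratio exceeds $e^{a_2}$. The third combines both conditions in $\cT$.

Two terms of $G(\bz)$ with different first indices and different second
indices are independent. If they share only the first index, only the
second, or both, then conditioning on the codewords of one term shows
that their product has mean at most $e^{a_1}$, $e^{a_2}$ or
$e^{a_1+a_2}$, respectively. The same bounds hold for the covariances,
as $g\geq0$. These cases make up fractions at most $1/M_1$, $1/M_2$ and
$1/(M_1M_2)$ of all ordered pairs of terms. Hence
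\[
\operatorname{Var}G(\bz)\leq\frac{e^{a_1}}{M_1}+\frac{e^{a_2}}{M_2}
+\frac{e^{a_1+a_2}}{M_1M_2}\leq\frac8n.
\]
Because $q(\bz)G(\bz)\leq p(\bz)$ and $\E G(\bz)\leq1$,
\begin{multline*}
F\leq\sum_{\bz}\bigl(p(\bz)-q(\bz)G(\bz)\bigr)\\
+\sum_{\bz}q(\bz)\,\bigl|G(\bz)-\E G(\bz)\bigr|.
\end{multline*}
The first sum has mean $q(\cT^c)$. By the Cauchy-Schwarz inequality,
the second has mean at most $\sqrt{8/n}$. Therefore
$\E F\leq\mu_1+\mu_2+3/\sqrt n$.

Finally, replacing one word of $\cC_k$ alters a part of the
mixture~\eqref{eq:p} of weight $1/M_k$, and so changes $F$ by at most
$1/M_k$. Theorem~\ref{thm:mcd} applies to the $M_1+M_2$ independent
codewords with
\[
\sum\nolimits_jb_j^2=\frac1{M_1}+\frac1{M_2}\leq4e^{-n\min(R_1,R_2)},
\]
which gives~\eqref{eq:second}.
\end{proof}

\end{document}
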